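# ETH-Tight Bounds for Nash Stability in Hedonic Games: Treewidth, Degree and Planarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Additively Separable Hedonic Game (ASHG), $n$ agents are the vertices of a weighted digraph, and an agent values a coalition by the total weight of her arcs into it. Hanaka and Lampis [ESA 2022] decide the existence of a Nash stable partition with parameter dependence $(t\Delta)^{O(t\Delta)}$ on graphs of treewidth $t$ and maximum degree $\Delta$. Their matching lower bound for large $\Delta$ uses exponentially large weights.

We show that games with weights $\pm1$ behave very differently. They can be solved in time $2^{O(n^{t/(t+1)})}$ for every fixed treewidth $t\ge2$, and in time $2^{O(n/\log^2 n)}$ on planar graphs. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to a constant factor.

We also determine, under the ETH and up to a constant factor in the exponent, the joint dependence on $t$ and $\Delta$. We do so for weights $\pm1$ and for arbitrary weights, with and without the requirement that coalitions be connected. The lower bounds hold for all $\Delta$ above an absolute constant and all $t\ge2$ (all $t\ge21$ for connected coalitions). For connected coalitions and arbitrary weights the answer is $t^{\Theta(t\Delta)}$, which settles a question of Hanaka and Lampis. We further show that their $n^{O(t^2)}$ algorithm for connected coalitions and weights $\pm1$ has an optimal exponent under the ETH.

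## 1 Introduction

Hedonic games describe how selfish agents split into groups when each of them cares only about the members of her own group. Their best-studied succinct form is the Additively Separable Hedonic Game (ASHG) [9]. The agents are the vertices of a digraph, and the weight of an arc $uv$ is what $u$ gains from the company of $v$. A partition is *Nash stable* if nobody gains by moving to another coalition or by leaving to be alone. The problem Nash Stability asks whether such a partition exists, and it is NP-complete [22]. One therefore wants to know how much the structure of the network can help.

Peters [21] began the study of this question for graphs of treewidth $t$ and maximum degree $\Delta$. Hanaka and Lampis [16] gave an algorithm with parameter dependence $(t\Delta)^{O(t\Delta)}$, together with matching lower bounds under the ETH. For Connected Nash Stability, where coalitions must induce connected subgraphs, they obtained time $(nW)^{O(t^2)}$, with $W$ the largest absolute weight.

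Three questions remain.

1. The lower bounds of [16] for growing $\Delta$ use weights $2^{\Theta(\Delta)}$. What is the complexity for *unit weights* $\pm1$, where an agent only has friends, enemies and people she is indifferent to?
2. Is $(t\Delta)^{\Theta(t\Delta)}$ also the complexity of Connected Nash Stability? This is the first open problem of [16].
3. Is the exponent $t^2$ necessary? The lower bound of [16] on this exponent is $t/\log t$, which becomes $t$ with the recent work of Bringmann, Dürr and Węgrzycki [10].

We answer all three. To state the results, let
$$
\Phi(t,\Delta)=\begin{cases} t\,\Delta^{t/(t+1)} & \text{if } t\le\log\Delta,\\ t\Delta\log\dfrac{2t}{\log\Delta} & \text{if } t>\log\Delta.\end{cases}
$$

| Problem | Weights | Dependence on $t,\Delta$ (Thms. 3–5) | Dependence on $n$ |
|---|---|---|---|
| Nash Stability | unit | $2^{\Theta(\Phi(t,\Delta))}$ | $2^{\Theta(n^{t/(t+1)})}$ for fixed $t\ge2$ (Thm. 12); $2^{\Theta(n/\log^2n)}$ on planar graphs (Thms. 15, 16) |
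| Nash Stability | arbitrary | $(t\Delta)^{\Theta(t\Delta)}$ | |
| Connected Nash Stability | unit | $\binom{t+\Delta}{t}^{\Theta(t)}$ | $n^{\Theta(t^2)}$ (Thm. 13) |
| Connected Nash Stability | arbitrary | $t^{\Theta(t\Delta)}$ | |

**Table 1.** Summary of results. All lower bounds assume the ETH. In the third column they require $\Delta$ to be at least an absolute constant, with $t\ge2$ in the first two rows and $t\ge21$ in the last two. The upper bounds $(t\Delta)^{O(t\Delta)}$ and $n^{O(t^2)}$ are from [16], which also has the lower bound of the second row for part of the parameter range.

**Summary of Results.** For unit weights, treewidth acts like a dimension. For every fixed $t\ge2$ the problem is NP-hard but subexponential, and under the ETH each additional unit of treewidth makes it strictly harder. The reason is that a separator with $t$ vertices sees a coalition only as a vector of $t$ integers. The state of a dynamic program is then a multiset of vectors, and it can be counted like a vector partition. To obtain the exponent $t/(t+1)$, we never tabulate a whole bag of $t+1$ vertices. We combine tables for its $t$-element subsets instead, one coalition at a time.

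Planar graphs have separators of size $O(\sqrt n)$, which for many problems gives running time $2^{O(\sqrt n)}$. For Nash Stability with unit weights the optimal exponent turns out to be $n/\log^2n$. We are not aware of another problem with this tight bound. In the algorithm, one logarithmic factor is saved by a separator theorem with degree-dependent costs. The other is saved by choosing a scale of degrees that carries few edges. The matching reduction permutes $N$ Boolean wires in the plane with $O(N\log^2N)$ agents, by letting one coalition carry $\log N$ bits at a time.

For the joint parameter we give one family of reductions for all four rows of Table 1. It works pair by pair in $(t,\Delta)$, so it also covers the regimes where one parameter grows much more slowly than the other. It answers the second question negatively: connectivity removes $\Delta$ from the base of the running time, and for arbitrary weights it gains nothing more. The same reductions answer the third question positively.

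**Related work.** Our reductions start from three gadgets of [16]: an agent who must be indifferent between all coalitions, an agent who keeps a palette of vertices apart, and the replacement of a weighted arc by unit paths. Our algorithm for connected coalitions is theirs, with a sharper count of its states. Bodlaender, Hanaka and Otachi [7] proved Connected Nash Stability with unary weights XALP-complete for treewidth and XNLP-complete for pathwidth, which does not determine the exponent. Core stability on graphs of low treewidth is studied in [15], and pure equilibria of graphical games in [19]. Other games with friends, enemies and neutrals are studied in [11].

Subexponential algorithms based on counting integer partitions are known for tree partitioning [4]. The asymptotics of vector partitions in fixed dimension are classical [23], and exponents of the form $1-1/d$ are familiar from $d$-dimensional geometry [20]. On planar graphs the closest results are the tight $2^{\Theta(n/\log n)}$ bound for subgraph isomorphism [8] and the $2^{O(n^{2/3}\log n)}$ algorithm for square coloring [2]. We use Djidjev's separator theorem [13] and Frederickson's method of dividing planar graphs [14]. We also use three-stage switching networks [5] and blockwise matrix transposition as in external memory [1].

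## 2 Preliminaries

A game is a loopless digraph $G=(V,E)$ on $n$ vertices with integer arc weights $w(u,v)$, extended by zero to non-arcs. Degrees, neighborhoods, connectivity, planarity, treewidth and pathwidth refer to the underlying undirected graph; see [12] for background. We write $w(v,X)=\sum_{u\in X}w(v,u)$. The *load* of $v$ is $\sum_u|w(v,u)|$, which is at most $\Delta W$.

A vertex $v$ is *stable* in a partition if its class $C$ satisfies $w(v,C)\ge0$ and $w(v,C)\ge w(v,C')$ for every class $C'$. Nash Stability asks for a partition in which all vertices are stable. Connected Nash Stability asks in addition that every class be connected.

The ETH states that, for some $\eta>0$, 3-SAT on $N$ variables cannot be solved in time $2^{\eta N}N^{O(1)}$. By sparsification [17], it excludes time $2^{o(N)}$ even for *sparse* formulas. These have at most three literals per clause and at most three occurrences of each variable.

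Logarithms are binary. We put $\Psi(t,\Delta)=t\log\binom{t+\Delta}{t}$, and note that $\Phi(t,\Delta)\ge t\sqrt\Delta$ for $t\ge1$ and $\Delta\ge2$.

Our algorithms are given a tree decomposition of width $t\ge1$. This costs no generality. In Theorem 3 with $t\le\log D$, there is time to compute an optimal decomposition in $2^{O(t^3)}n$ steps [6]. In all other cases the $2^{O(t)}n$-time 2-approximation of [18] suffices.

## 3 Parameterization by Treewidth and Degree

### 3.1 Faster Algorithms

A *piece* is a pair $(U,S)$ of disjoint vertex sets such that all neighbors of $U$ lie in $U\cup S$. A partition of $U\cup S$ is *good* if every vertex of $U$ is stable in it. A vertex of $U$ is stable in a partition of a larger set if and only if it is stable in the restriction to $U\cup S$.

Associate with a class $C$ the vector $(w(s,C\cap U))_{s\in S}$. The *trace* of a partition of $U\cup S$ consists of:

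- the partition it induces on $S$;
- for each class meeting $S$, its vector, which we call *anchored*;
- the multiset of nonzero vectors of the classes avoiding $S$, which we call *floating*.

The *table* of a piece is the set of traces of its good partitions.

We count traces with a generating function. Given numbers $u_s>0$, let $Q(S)=\prod_{s\in S}(1+u_s)$. Give $y\in\mathbb Z^S$ the *price* $\mathrm{pr}(y)=\sum_s|y_s|\ln(1+2/u_s)$. The price of a collection of vectors is the sum of their prices.

**Lemma 1.** *We have $\sum_{y\in\mathbb Z^S}e^{-\mathrm{pr}(y)}=Q(S)$. Moreover $\sum_Me^{-\mathrm{pr}(M)}\le e^{2Q(S)}$, where $M$ ranges over the finite multisets of nonzero vectors.*

*Proof.* For an integer $j\ge1$, Bernoulli's inequality gives
$$\sum_{a\in\mathbb Z}(1+2/u)^{-j|a|}=1+\frac{2}{(1+2/u)^j-1}\le1+\frac uj,$$
with equality for $j=1$. This proves the first claim. It also gives $\sum_{y\ne0}e^{-j\,\mathrm{pr}(y)}\le\prod_s(1+u_s/j)-1\le Q(S)/j$. The logarithm of the sum over multisets is therefore
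$$\sum_{y\neq0}-\ln\bigl(1-e^{-\mathrm{pr}(y)}\bigr)=\sum_{j\ge1}\frac1j\sum_{y\ne0}e^{-j\,\mathrm{pr}(y)}\le\frac{\pi^2}6Q(S).\qquad\square$$

The next lemma combines many tables at once. The numbers $u_v$ appear only in its analysis.

**Lemma 2.** *Let $(U_j,S_j)$, $0\le j\le r$, be pieces, and let $B$ contain every $S_j$. Suppose that $U_0$ is the disjoint union of $B\setminus S_0,U_1,\dots,U_r$, and that each $v\in B$ has load at most $d_v$, where $1\le d_v\le D$. For any numbers $u_v>0$, the table of $(U_0,S_0)$ can be computed from the other $r$ tables in time $2^{O(\Lambda)}n^{O(1)}$, where*
$$\Lambda=|B|\log(2|B|D)+\sum_{v\in B}d_v\ln(1+2/u_v)+\sum_{j=0}^r\bigl(Q(S_j)+|S_j|\ln Q(S_j)\bigr).$$

*Proof.* Guess a partition $\beta$ of $B$ and a utility $\theta_v\in\{0,\dots,D\}$ for each $v\in B\setminus S_0$. For each $j\ge1$, guess a trace from the $j$-th table that agrees with $\beta$ on $S_j$. Extend its vectors by zeros to $B$. This is consistent, because no arc joins $B\setminus S_j$ to $U_j$.

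We now build the classes one at a time. The classes meeting $B$ come first, in a fixed order. To build a class whose intersection with $B$ is $Y$, possibly empty, do the following.

1. For each $j\ge1$ select a vector $y_j$. If $Y$ meets $S_j$, it is the anchored vector of $Y\cap S_j$. Otherwise it is zero or an unused floating vector of the $j$-th trace. If $Y=\emptyset$, some $y_j$ must be nonzero.
2. For each $v\in B\setminus S_0$, check that $w(v,Y)+\sum_jy_j(v)\le\theta_v$, with equality if $v\in Y$.
3. Record the vector $\bigl(w(s,Y\setminus S_0)+\sum_jy_j(s)\bigr)_{s\in S_0}$. It is anchored if $Y$ meets $S_0$. Otherwise it is floating, and it is dropped if it is zero.

A run ends when all classes of $\beta$ have been built and all floating vectors have been used. It outputs the recorded trace.

To see that the output belongs to the table, take good partitions $\pi_j$ with the guessed traces and glue their classes as the run prescribes. Classes that avoid $S_j$ and have vector zero stay separate. Two classes of the same $\pi_j$ are never joined. Hence the result restricts to $\pi_j$ on $U_j\cup S_j$, and all of $U_j$ is stable. Step 2 verifies the stability of $B\setminus S_0$, and Step 3 computes the trace. Conversely, a good partition of $U_0\cup S_0$ restricts to good partitions of the other pieces, and its classes describe a run that outputs its trace.

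We explore the runs by a graph search. Besides $\beta$, $\theta$ and a counter, a state holds the unused parts of the $r$ traces and the partial output. The $j$-th of these objects is a list of $|S_j|$ vectors, padded with zeros, together with a multiset. Put $P=\sum_{v\in B}d_v\ln(1+2/u_v)$. Since $U_1,\dots,U_r$ are disjoint, the $r$ traces have total price at most $P$. The output also has price at most $P$. By Lemma 1, the number of such tuples is at most
$$e^{2P}\prod_{j=0}^rQ(S_j)^{|S_j|}e^{2Q(S_j)}.$$
So there are $2^{O(\Lambda)}$ states. Different selections in Step 1 lead to different states, so each state has $2^{O(\Lambda)}$ moves. $\square$

**Theorem 3.** *Nash Stability on graphs of treewidth $t$ with all loads at most $D$, where $D\ge2$, can be decided in time $2^{O(\Phi(t,D))}n^{O(1)}$. For unit weights one may take $D=\max\{2,\Delta\}$.*

*Proof.* Take a nice tree decomposition with an empty root bag. Define a forest on $V$ in which the parent of $v$ is the next vertex forgotten above the node that forgets $v$. Let $V_v$ consist of $v$ and its descendants, and let $S_v$ be the set of neighbors of $V_v$ outside $V_v$. Then $S_v$ lies in the bag obtained by forgetting $v$, so $|S_v|\le t$. Every edge of $G$ joins a vertex to one of its ancestors.

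We compute the tables of the pieces $(V_v,S_v)$ from the leaves up. The answer is positive exactly when the tables of all roots are nonempty.

Fix $v$ and put $B=S_v\cup\{v\}$. Every child $c$ has $S_c\subseteq B$. We apply Lemma 2 in three ways.

- With $r=1$, we enlarge each $S_c$ to a subset of $B$ of size $\min\{t,|B|\}$. There are at most $t+1$ such subsets.
- With $r=2$, we repeatedly unite two pieces that have the same enlarged boundary.
- With $r\le t+1$, we combine the remaining pieces into $(V_v,S_v)$.

Every boundary involved has at most $t$ vertices. Taking all $u_v$ equal to $u$, each of the $O(n)$ applications has
$$\Lambda=O\bigl(t\log(2tD)+tD\ln(1+2/u)+t(1+u)^t+t^3\ln(1+u)\bigr).$$

If $t>\log^2D$, take $u=1/t^2$. Then $\Lambda=O(tD\log 2t)$, while $\Phi(t,D)\ge tD\log(2\sqrt t)$.

If $t\le\log^2D$, take $1+u=D^{1/(t+1)}$. The first and last terms are polylogarithmic in $D$, hence $O(\sqrt D)$. The third term is $tD^{t/(t+1)}\le\Phi(t,D)$. For the second term there are two cases.

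- If $t\le\log D$, then $1+u\ge\sqrt2$, so $u\ge D^{1/(t+1)}/4$. The term is at most $2tD/u\le8\Phi(t,D)$.
- If $t>\log D$, then $u\ge(\ln D)/(2t)$. The term is $O(tD\log(2t/\log D))$. $\square$

For connected coalitions the floating vectors are not needed.

**Theorem 4.** *Connected Nash Stability on graphs of treewidth $t$ and maximum degree $\Delta$ can be decided in time $(t+1)^{O(t\Delta)}(n+\log W)^{O(1)}$. If all loads are at most $D\ge1$, it can also be decided in time $2^{O(\Psi(t,D))}n^{O(1)}$.*

*Proof.* We recall the dynamic program of [16, Theorem 11]. Consider a node of a nice decomposition, with bag $B$ and set $U$ of forgotten vertices. A partial solution is a partition of $U\cup B$ in which all of $U$ is stable, each class avoiding $B$ is connected, and each component of every other class meets $B$.

Its signature contains the two partitions of $B$ induced by the classes and by their components. For each $v\in B$ it also contains the numbers $w(v,C\cap U)$ for the classes $C$ meeting $B$, and the maximum $m_v$ of zero and the numbers $w(v,C)$ for the classes avoiding $B$.

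A class avoiding $B$ cannot grow without becoming disconnected. An introduced vertex therefore enters a class that meets the bag, or starts a new one. At a join node we take signatures with the same partition into classes, add their weights, take the larger maxima, and merge components. When $v$ is forgotten, we test its stability and add its incoming arcs to the stored weights. If $v$ was the last bag vertex of its component, it must also be the last one of its class, and the weights toward that class are absorbed into the maxima. Only signatures that actually occur are generated.

The numbers stored for $v$ are sums of its arc weights over at most $t+2$ disjoint sets. Distributing its arcs shows that there are at most $(t+3)^\Delta$ possibilities. Distributing its positive and its negative load separately shows that there are at most $\binom{D+t+2}{t+2}^2\le\binom{D+t}{t}^6$. We raise these bounds to the power $t+1$ and multiply by $(t+1)^{2(t+1)}$ for the two partitions. The running time is polynomial in the number of signatures. $\square$

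### 3.2 Matching Lower Bounds

We state the lower bounds as one reduction. Let $F(t,\Delta)$ be the exponent in the relevant row of Table 1. In order, it is $\Phi(t,\Delta)$, $t\Delta\log(t\Delta)$, $\Psi(t,\Delta)$ or $t\Delta\log t$.

**Theorem 5.** *There are absolute constants $\Delta_0$ and $\varepsilon_0>0$ with the following property. Fix a row of Table 1, a number $\Delta\ge\Delta_0$, and a number $t\ge2$ (with $t\ge21$ in the connected rows). Any 3-CNF formula $\phi$ with at most $\varepsilon_0F(t,\Delta)$ variables can be transformed, in time polynomial in $|\phi|+t+\Delta$, into an equivalent instance of that row with maximum degree at most $\Delta$ and treewidth at most $t$. In the first two rows the graph is planar. In the last two it has pathwidth at most $t$.*

**Corollary 6.** *Assume the ETH. Let $(t_N,\Delta_N)_{N\ge1}$ be pairs allowed by Theorem 5, computable in unary in time $2^{o(N)}$, with $F(t_N,\Delta_N)=\Theta(N)$. Then the instances of treewidth at most $t_N$ and maximum degree at most $\Delta_N$ cannot be solved in time $2^{o(F(t_N,\Delta_N))}(n+\log W)^{O(1)}$.*

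The corollary follows by applying the theorem with $N$ a large constant times the number of variables. To prove the theorem, we first set up a language for gadgets that we also use in Sections 4 and 5.

#### Balance systems

Consider a set of *items*, to be colored with any number of colors. Let $\langle x\rangle$ be the indicator vector of the color of $x$, and let $\langle A\rangle=\sum_{x\in A}\langle x\rangle$. A set is *rainbow* if its items have distinct colors. A *balance system* has constraints of two kinds.

- An *equation* $\sum_xa_x\langle x\rangle=0$ has integer coefficients that sum to zero. Its *norm* is $\sum_x|a_x|$.
- A *palette* is a set of items that must be rainbow. Its norm is its cardinality.

Each item must occur in at most two constraints. The *skeleton* is the graph on the constraints in which two are adjacent if they share an item. The *size* of the system is the number of constraints plus the sum of their norms.

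**Lemma 7.** *A balance system with skeleton $H$ can be transformed into a game $G$ of either of the following kinds:*

1. *a game with unit weights, whose maximum degree is linear in the largest norm and whose order is linear in the size of the system;*
2. *a game whose weights are $\pm1$ or coefficients of the system, and whose maximum degree is linear in the largest number of items in a constraint.*

*The game has a Nash stable partition if and only if the system has a solution. A solution with $K$ colors gives a stable partition with at most $K$ disconnected classes. We have $\mathrm{tw}(G)\le\max\{2,\mathrm{tw}(H)\}$ and $\mathrm{pw}(G)\le\mathrm{pw}(H)+2$. If $H$ is planar, so is $G$.*

*Proof.* For the second kind, the vertices are the items, the constraints, and a leaf $p'$ for each palette $p$. An item has an arc of weight $-1$ to each constraint in which it occurs. An equation has an arc of weight $a_x$ to each of its items $x$. A palette $p$ has arcs of weight $1$ to its items and to $p'$.

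Items have only negative arcs, so in a stable partition no item is with one of its constraints. An equation vertex thus has utility $0$ and must value every class at most $0$. These values sum to zero, so all of them are zero. A palette vertex has utility at most $1$, so no class contains two of its items. Hence the classes give a solution. Conversely, a solution gives a stable partition consisting of the color classes, the pairs $\{p,p'\}$, and singletons for the equations.

For the first kind, replace the arc from an equation $e$ to $x$ by $|a_x|$ helper vertices $y$, with $w(e,y)=\operatorname{sgn}(a_x)$ and $w(y,x)=1$. A helper is stable exactly when it is with $x$, so the same argument applies.

The graph $G$ is a subgraph of a graph obtained from $H$ by repeatedly adding a vertex adjacent to one vertex or to both ends of an edge. This gives the claims on treewidth and planarity. For pathwidth, take for each item a bag containing its constraints. Insert copies of this bag that also contain the item and one helper at a time. $\square$

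A single equation can enforce several.

**Lemma 8.** *Let $R\ge2$, and let $E_0,\dots,E_q$ be equations such that $E_1,\dots,E_{q-1}$ have norm less than $R$. Fix a coloring. Suppose that $E_0$ has norm less than $R$, or that it has the form $\langle A\rangle=\langle A'\rangle$ with $A$ rainbow. Then the coloring satisfies $\sum_jR^jE_j$ if and only if it satisfies every $E_j$.*

*Proof.* Suppose that the sum holds, with $q\ge1$. Then $E_0$ holds modulo $R$ in every color. If its norm is less than $R$, it holds exactly. Otherwise $A'$ has an item in each of the $|A|$ colors of $A$. Since $|A'|=|A|$, again $E_0$ holds. Subtract $E_0$, divide by $R$, and repeat. The converse is immediate. $\square$

We call an equation *small* if its norm is at most $6$. A *node* is the single equation obtained from Lemma 8, with $R=7$, from a list of the following form: at most one *copy equation* $\langle A\rangle=\langle A'\rangle$, then some small equations, then at most one arbitrary *main equation*. A node enforces its whole list if it has no copy equation, or if one side of its copy equation is known to be rainbow. For lists of bounded length, the norm of a node is linear in the total norm of its list.

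The next lemma makes coalitions connected.

**Lemma 9.** *Given a game $G$, a path decomposition of width $p$, and a number $K$, we can add vertices and arcs of weight $1$ to obtain a game $G'$ with pathwidth at most $p+K+2$ and maximum degree at most $\max\{3,\Delta(G)+1\}$, such that:*

- *if $G'$ has a Nash stable partition, so does $G$;*
- *if $G$ has one with at most $K$ disconnected classes, then $G'$ has a connected one.*

*Proof.* Order the vertices $v_1,\dots,v_n$ by their first bags. For $1\le c\le K$, add a path with arcs $z_{c,j}\to z_{c,j-1}$ for $2\le j\le n$. For each $j$, add a path $y_{j,K}\to\dots\to y_{j,1}\to v_j$ and the arcs $y_{j,c}\to z_{c,j}$. Old vertices have no arcs to new ones, which gives the first claim.

For the second, put each $y_{j,c}$ with $v_j$. Put the $c$-th $z$-path into the $c$-th disconnected class, or into a new class if there is none. All classes are now connected. A new vertex has at most two out-neighbors, and it is with one of them if it has any. So it is stable.

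For the width, keep one vertex of each $z$-path in the bag. When $v_j$ appears, advance these paths one by one and then sweep along $y_{j,1},\dots,y_{j,K}$. $\square$

#### Hitting boxes

We pass through an intermediate problem, which we call Box Hitting. An instance consists of numbers $T$ and $L$, numbers $1\le k_i\le s_i\le Lk_i$ for $1\le i\le T$, and a list of clauses. A clause is a nonempty list of *boxes*. A box is a product of $T$ integer intervals, each of which is either contained in $[1,L]$ or equal to $[0,L]$. In the latter case we call that side *free*.

A *solution* is a matrix over $\{0,\dots,L\}$ with $T$ rows and any number of columns, such that:

- row $i$ has at most $k_i$ nonzero entries;
- every clause has a box that is *hit*, meaning that it contains a column.

The solution is *exact* if row $i$ has exactly $k_i$ nonzero entries and sum $s_i$. An instance *represents $\phi$ with $K$ columns* if it has no solution when $\phi$ is unsatisfiable, and has an exact solution with $K$ columns when $\phi$ is satisfiable.

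**Lemma 10.** *The following representations can be constructed in time polynomial in $|\phi|$, the numbers of rows and columns, and $2^r$.*

*(a) Let $T,r\ge1$, and let $k\ge2$ be even. A 3-CNF formula with at most $Tkr/2$ variables can be represented with $T$ rows and $k$ columns, with $k_i=k$ and $L=2^r\lceil k^{1/T}\rceil$.*

*(b) Let $T'\ge1$, $d\ge2$ and $g=2^r\ge2$. A 3-CNF formula with at most $T'dr$ variables can be represented with at most $T'+g^2\lceil\log d\rceil$ rows and $gd$ columns, with $k_i\le2d$ and $L=2$.*

*Proof.* In both cases we distribute the variables among *cells*, at most $r$ to a cell. We define a box for each cell and each of its $2^r$ values, together with some *structural* clauses. These will have two properties.

- In any solution, each cell has at most one value whose box is hit.
- Any choice of one value per cell is realized by an exact solution of the structural clauses.

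For each clause of $\phi$ we then list the boxes of all cell values that make one of its literals true. The resulting instance represents $\phi$.

(a) Choose distinct labels $\lambda(1),\dots,\lambda(k)$ in $\{0,\dots,\lceil k^{1/T}\rceil-1\}^T$, and let
$$Q_c=\prod_i\,[\,2^r\lambda_i(c)+1,\ 2^r\lambda_i(c)+2^r\,].$$
Each $Q_c$ alone forms a structural clause. These $k$ boxes are disjoint, and each requires a nonzero entry in the first row. So each contains exactly one column.

The cells are the pairs $(i,c)$ with $c\le k/2$. The box for the value $y\in\{0,\dots,2^r-1\}$ is $Q_c$ with its $i$-th side reduced to the point $2^r\lambda_i(c)+1+y$. This gives the first property. To realize given values, use these entries in column $c$, and use the offset $2^r-1-y$ in place of $y$ in column $c+k/2$. The row sums do not depend on the values, and we take them as the $s_i$.

(b) We define boxes $Q_{\gamma,c}$ for $1\le\gamma\le g$ and $0\le c<d$. There are three kinds of rows, and all sides not mentioned are free.

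- Each $\gamma$ has $\lceil\log d\rceil$ *label rows*, with $k_i=d$. In the $j$-th of them, $Q_{\gamma,c}$ has the single value $1$ plus the $j$-th bit of $c$.
- Each pair $\gamma<\gamma'$ has a row with $k_i=2d$. In it all $Q_{\gamma,c}$ have the value $1$ and all $Q_{\gamma',c}$ have the value $2$.
- There are $T'$ *data rows*, with $k_i=s_i=d$.

In the first two kinds of rows, $s_i$ is the sum of the prescribed values. Each $Q_{\gamma,c}$ alone forms a structural clause. These boxes are pairwise disjoint, and the bound $k_i=d$ in a label row shows that each contains exactly one column.

The cells are the pairs $(i,c)$ with $i$ a data row. The box for the value $\gamma$ is $Q_{\gamma,c}$ with its $i$-th side reduced to $\{1\}$. For each cell we add a structural clause listing its $g$ boxes. The $d$ cells of a data row use different columns, and the row has at most $d$ nonzero entries. So exactly one box of each cell is hit. To realize given values, take one column for each $Q_{\gamma,c}$, with zeros in all entries not prescribed by it or by the chosen cell boxes. $\square$

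We now lay out Box Hitting on a grid. Each row of the grid transports one row of the matrix.

**Lemma 11.** *Given an instance of Box Hitting with $T$ rows and $M$ boxes, counted with repetitions, we can construct a balance system with norms $O(L\max_ik_i)$, in time polynomial in the unary size of the instance. Its equations form a subgraph of the $T\times3M$ grid in the skeleton, and its palettes are pendant vertices. If the system has a solution, so does the instance. An exact solution with $K\ge2$ columns gives a solution of the system with $K$ colors.*

*Proof.* List the boxes clause by clause. We create a node $(i,j)$ for $1\le i\le T$ and $1\le j\le3M$. The *block* of the $m$-th box consists of the columns $3m-2$, $3m-1$ and $3m$.

*Transport.* For each row $i$ and each $0\le j\le3M$, create a set $A_{i,j}$ of $k_i$ items and a set $X_{i,j}$. The latter has $Lk_i-s_i$ items if $j\equiv2\pmod3$, and $s_i$ items otherwise. The set $A_{i,0}$ is a palette. Node $(i,j)$ has the copy equation $\langle A_{i,j-1}\rangle=\langle A_{i,j}\rangle$.

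*Probes.* On every grid edge inside block $m$, place an $x$-item and a $y$-item. Each node has small equations stating that its incident $x$-items have one color, and likewise its $y$-items. Write $z_m=\langle x\rangle-\langle y\rangle$, where each node uses items incident with it.

*Tests.* Let the $i$-th side of the $m$-th box be $[a,b]$, and let $j=3m-3$. Omitting the index $i$, the three nodes of row $i$ in the block have the main equations
$$
\begin{aligned}
\langle X_{j+1}\rangle&=\langle X_j\rangle-a\,z_m,\\
\langle X_{j+2}\rangle&=L\langle A_{j+1}\rangle-\langle X_{j+1}\rangle-(L-b+a)\,z_m,\\
\langle X_{j+3}\rangle&=L\langle A_{j+2}\rangle-\langle X_{j+2}\rangle-(L-b)\,z_m.
\end{aligned}
$$

*Clauses.* Consider the nodes of row $1$ in the blocks of one clause. Place a pair of items $\alpha,\beta$ on each edge between them. Place one more pair, which forms a palette, to the left of the first node. Each of these nodes has the small equation
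$$(\langle\alpha\rangle-\langle\beta\rangle)_{\rm left}-(\langle\alpha\rangle-\langle\beta\rangle)_{\rm right}=\begin{cases}z_m&\text{at the first node of block }m,\\0&\text{otherwise.}\end{cases}$$
The right-hand pair is absent at the last node.

In every equation the coefficients sum to zero, and each node has a bounded number of equations. Each item belongs to two neighboring nodes, or to one node and at most one palette. The structural claims follow.

Take a solution of the system. By induction on $j$ and Lemma 8, all the equations listed at $(i,j)$ hold, and $\langle A_{i,j}\rangle$ equals the $0/1$ vector $\chi_i=\langle A_{i,0}\rangle$. So $z_m$ is the same throughout block $m$. With $f_i=\langle X_{i,0}\rangle$, induction on $m$ shows that the three vectors $\langle X_{j+1}\rangle,\langle X_{j+2}\rangle,\langle X_{j+3}\rangle$ of block $m$ are
$$f_i-a\,z_m,\qquad L\chi_i-f_i-(L-b)\,z_m,\qquad f_i. \tag{1}$$

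Form a matrix with one column per color $c$. Its entry in row $i$ is $f_i(c)$ if $\chi_i(c)=1$ and $f_i(c)\le L$, and zero otherwise. Row $i$ has at most $k_i$ nonzero entries.

Summing the equations of a clause shows that its vectors $z_m$ add up to $\langle\alpha\rangle-\langle\beta\rangle$ for its palette pair. This vector is nonzero, so $z_m(c)=1$ for some box $m$ of the clause and some color $c$. The vectors in (1) are nonnegative, whence
$$a\le f_i(c)\le L\chi_i(c)-L+b.$$
On a side that is not free we have $a\ge1$. This forces $\chi_i(c)=1$ and $a\le f_i(c)\le b$. So column $c$ lies in the box.

Conversely, take an exact solution and use its columns as colors. Let $f_i$ be its $i$-th row and $\chi_i$ the indicator of the support of that row. In each clause, choose a box containing some column $c$, and choose a color $c'\ne c$.

- In the chosen block, color the $x$-items $c$ and the $y$-items $c'$. In the other blocks of the clause, color both kinds $c$.
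- Color every $\alpha$ with $c$. Color $\beta$ with $c'$ to the left of the first node of the chosen block, and with $c$ to its right.

The vectors $\chi_i$ and those in (1) are nonnegative and have the required totals. So the sets $A_{i,j}$ and $X_{i,j}$ can be colored accordingly, and all constraints hold. $\square$

*Proof of Theorem 5.* Let $\delta=\lfloor\Delta/C\rfloor$ for a large constant $C$, and let $\Delta_0=4C$. We apply Lemmas 10, 11 and 7 in turn, followed by Lemma 9 in the connected rows. An instance with $T\ge2$ rows gives a planar game with treewidth at most $T$ and pathwidth at most $T+3$.

In the connected rows, put $t'=\lfloor(t-5)/2\rfloor\ge8$. If there are at most $t'$ rows and $t'$ columns, the final pathwidth is at most $t$. For unit weights we always keep $Lk_i\le4\delta$, so the final degree is at most $\Delta$ when $C$ is large. It remains to choose parameters that accommodate $\Omega(F)$ variables.

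*Nash Stability, unit weights.* If $t<8\lceil\log\Delta\rceil$, use (a) with $T=t$ and $r=1$, and let $k$ be the largest even number at most $\delta^{t/(t+1)}$. Then $Lk\le4k^{1+1/t}\le4\delta$. We accommodate $\Omega(t\Delta^{t/(t+1)})$ variables, which is $\Omega(\Phi)$ in this range.

Otherwise use (b) with $d=\delta$ and $T'=\lfloor t/2\rfloor$. Let $g$ be the largest power of two with $g^2\lceil\log\Delta\rceil\le t/2$. Then $g\ge2$, there are at most $t$ rows, and $T'd\log g=\Omega(\Phi)$.

*Connected Nash Stability, unit weights.* If $t'<8\delta$, use (a) with $T=t'$. Let $k$ be the largest even number at most $\min\{t',\delta\}$, and let $r$ be largest with $2^rk\le2\delta$. Since $k\le T$, we have $L\le2^{r+1}$. We accommodate $\Omega(t^2\log(2+\Delta/t))=\Omega(\Psi)$ variables.

Otherwise use (b) with $d=\delta$ and $T'=\lfloor t'/2\rfloor$, and let $g$ be the largest power of two with $g^2\delta\le t'/2$. There are at most $t'$ rows and $t'$ columns. We accommodate $\Omega(t\Delta\log(2+t/\Delta))=\Omega(\Psi)$ variables.

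*Arbitrary weights.* Let $t^*=t$ for Nash Stability and $t^*=t'$ for the connected problem. Use (b) with $d=2$ and $T'=\lfloor t^*\delta/2\rfloor$. Let $g$ be the largest power of two with $g^2\le t\delta/2$ in the first case, and with $g^2\le t'/2$ in the second. There are at most $t^*\delta$ rows, and in the second case at most $t'$ columns.

All norms produced by Lemma 11 are now less than an absolute constant $R$. Split the rows into consecutive groups of at most $\delta$. In each grid column, merge the nodes of each group by Lemma 8 with this $R$. The resulting grid has at most $t^*$ rows. Each equation has $O(\delta)$ items and coefficients of absolute value $2^{O(\delta)}$. We apply the second kind of game from Lemma 7. The number of variables accommodated is $\Omega(t\Delta\log g)=\Omega(F)$. $\square$

## 4 Parameterization by Treewidth Only

We now drop the degree bound and measure running time in terms of $n$.

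### 4.1 A Different Exponent for Every Treewidth

The grid of Lemma 11 is too long to give a tight bound in $n$. We replace it by $t$ hubs that check all clauses simultaneously.

**Theorem 12.** *For every fixed $t\ge2$, Nash Stability with unit weights on graphs of treewidth at most $t$ can be decided in time $2^{O(n^{t/(t+1)})}$. Under the ETH it cannot be decided in time $2^{o(n^{t/(t+1)})}$.*

*Proof.* The algorithm is Theorem 3 with $D=n$.

For the lower bound, take a sparse formula with $N$ variables and $m=O(N)$ clauses. Let $\ell=\lceil m^{1/t}\rceil$, and give the clauses $C$ distinct labels $\lambda(C)\in\{\ell,\dots,2\ell-1\}^t$.

The system has $t$ *hub* nodes and a number of *local* nodes. A *token* $x$ consists of $t$ items $x^1,\dots,x^t$, which the small equations of a local node force to have one color. The item $x^i$ is also used by hub $i$. The local nodes are as follows.

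- Each clause $C$ has a local node with a token $a_C$. One further local node has a token $a_0$.
- Each variable has a local node with a token $u_o$ for each of its occurrences $o$. For each pair $o,o'$ of occurrences with opposite signs, this node has two new items $b,b'$ and the small equation $\langle u_o^1\rangle+\langle u_{o'}^1\rangle=\langle b\rangle+\langle b'\rangle$.

Let $A$ consist of $a_0^1$ and all the items $a_C^1$. Let $P$ be a palette of $m+1$ new items. Hub $1$ has the copy equation $\langle P\rangle=\langle A\rangle$. Writing $C_o$ for the clause of the occurrence $o$, hub $i$ has the main equation
$$\sum_o\lambda_i(C_o)\langle u_o^i\rangle+\mathbf 1_{i=1}\,2\ell\sum_b\langle b\rangle=\sum_C\lambda_i(C)\langle a_C^i\rangle+\sigma_i\langle a_0^i\rangle.$$
The second sum runs over the unprimed items $b$, and $\sigma_i$ is chosen so that the coefficients sum to zero.

Local nodes are adjacent only to hubs, and $P$ is pendant. So the skeleton has treewidth at most $t$. For fixed $t$, the size of the system is $O(m\ell)=O(N^{1+1/t})$.

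Suppose that the formula is satisfiable. Give $a_0$ and the tokens $a_C$ distinct colors, and give $P$ the same colors. For each clause $C$, give the token of one true occurrence the color of $a_C$. Give all other occurrence tokens and all items $b$ the color of $a_0$. In each opposite pair at least one token has the color of $a_0$, so $b'$ can be colored correctly. The main equations hold in every color other than that of $a_0$. They then hold in that color too, because their coefficients sum to zero.

Conversely, take a solution. By Lemma 8, $A$ is rainbow and all main equations hold. At hub $1$ all coefficients on the left are positive, so each item there has a color of $A$.

In the color of $a_C$, the right side at hub $1$ is $\lambda_1(C)\in[\ell,2\ell-1]$. This color therefore contains exactly one occurrence token $u_o$ and no item $b$. The $t$ hubs now give $\lambda(C_o)=\lambda(C)$, so $o$ is an occurrence in $C$. Call it *selected*.

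Every $b$ has the color of $a_0$, and so at least one token of each opposite pair has that color too. Hence the selected literals are consistent, and they satisfy the formula.

Lemma 7 gives an equivalent game with unit weights, treewidth at most $t$, and $n=O(N^{(t+1)/t})$. An algorithm running in time $2^{o(n^{t/(t+1)})}$ would decide the formula in time $2^{o(N)}$. $\square$

### 4.2 A Quadratic Exponent for Connected Partitions

**Theorem 13.** *Assume the ETH. There is an $\varepsilon>0$ such that, for every sufficiently large fixed $t$, Connected Nash Stability with unit weights on graphs of pathwidth at most $t$ cannot be decided in time $O(n^{\varepsilon t^2})$. In particular, it has no $f(t)\,n^{o(t^2)}$ algorithm for any function $f$.*

*Proof.* Given a formula with $N$ variables, $N$ large, take an integer $\Delta\ge\Delta_0$ within a factor $2$ above $t\,2^{N/(\varepsilon_0t^2)}$. Then $\Psi(t,\Delta)\ge t^2\log(\Delta/t)\ge N/\varepsilon_0$, so Theorem 5 applies.

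For some absolute constant $a$, both the time of the reduction and the order of the game are at most $2^{aN/(\varepsilon_0t^2)}N^{O(1)}$. If $\varepsilon t^2\ge1$, the supposed algorithm decides the formula in time $2^{a\varepsilon N/\varepsilon_0}N^{O(1)}$. This contradicts the ETH when $\varepsilon<\eta\varepsilon_0/a$. $\square$

## 5 Planar Graphs

### 5.1 A Subexponential Algorithm

For vertex costs $c$, write $c(X)=\sum_{v\in X}c(v)$ and $\sigma(X)=\sum_{v\in X}c(v)^2$. We use the following theorem of Djidjev [13]; see also [3].

> There is a constant $\gamma\ge1$ such that the vertices of any planar graph with nonnegative vertex weights and costs can be partitioned, in polynomial time, into sets $A,A',Z$ with these properties: no edge joins $A$ and $A'$, each of $A,A'$ has at most two thirds of the total weight, and $c(Z)\le\gamma\sqrt{\sigma(V)}$.

The next lemma is a version of Frederickson's division [14] with costs.

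**Lemma 14.** *There is a constant $\kappa$ with the following property. Given a planar graph, positive costs $c$ and $\rho\ge\max_vc(v)$, we can find in polynomial time pieces $(U_j,S_j)$, $1\le j\le r$, such that the sets $U_j$ partition $V\setminus\bigcup_jS_j$, and*
$$\sigma(U_j\cup S_j)\le\kappa\rho^2,\qquad c(S_j)\le\kappa\rho,\qquad\sum_jc(S_j)\le\frac{2\sigma(V)}{\rho},\qquad r\le1+\frac{\sigma(V)}{\rho^2}.$$

*Proof.* Let $b=14\gamma$ and $\kappa=12b^2$. We maintain *regions*, which are vertex sets with a designated boundary. We start with $V$ and an empty boundary. In a region, a boundary vertex has weight $\rho\,c(v)$, and any other vertex has weight $c(v)^2$, which is no larger.

While a region has weight $\mu>\kappa\rho^2$, apply the separator theorem to the subgraph it induces. Replace it by $A\cup Z$ and $A'\cup Z$, and add $Z$ to the inherited boundary of both. We have $c(Z)\le\gamma\sqrt\mu$, so the new weights satisfy
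$$\mu/3\le\mu_1,\mu_2\le3\mu/4,\qquad\mu_1+\mu_2\le\mu+2\gamma\rho\sqrt\mu.$$

Let $\psi(\mu)=\mu-b\rho\sqrt\mu$. Since $\sqrt{\mu_1}+\sqrt{\mu_2}\ge1.15\sqrt\mu$, we get $\psi(\mu_1)+\psi(\mu_2)\le\psi(\mu)$.

If no split occurs, the lemma is immediate. Otherwise every final region has weight $\mu\ge\kappa\rho^2/3$, and hence $\psi(\mu)\ge\mu/2$. So the final weights sum to at most $2\sigma(V)$, and each lies between $\kappa\rho^2/3$ and $\kappa\rho^2$. This gives the four bounds, with $S_j$ the boundary of the $j$-th region and $U_j$ the rest of it.

Every edge lies in some region, and a vertex that lies in two regions is on the boundary of both. So the pairs $(U_j,S_j)$ are pieces as claimed. $\square$

**Theorem 15.** *Nash Stability with unit weights on planar graphs can be decided in time $2^{O(n/\log^2n)}$.*

*Proof.* Assume that $n$ is large. Put $d_v=1+\deg(v)$, so that $\sum_vd_v\le7n$.

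For each $d$, the sum of $\min\{d/\tau,\tau/d\}^{1/2}$ over all powers of two $\tau$ is $O(1)$. By averaging, we can find a power of two $\tau\in[n^{1/5},n^{2/5}]$ with
$$\sum_vd_v\min\{d_v/\tau,\ \tau/d_v\}^{1/2}=O(n/\log n).$$
Define
$$u_v=\min\{(d_v/\tau)^{3/4},\ \log^2n\},\qquad c(v)=\min\{u_v,\ u_v^{1/3}\}.$$
Rounding the costs to nearby rationals affects only constants. We have $\tau^{-3/4}\le c(v)\le\log^{2/3}n$. The choice of $\tau$ gives $\sigma(V)=O(n/(\tau\log n))$.

The inequality $\ln(1+x)\le3\min\{x,x^{1/3}\}$ yields
$$\ln(1+u_v)\le3c(v),\qquad d_v\ln(1+2/u_v)\le6\tau\,c(v)+\frac{2d_v}{\log^2n}. \tag{2}$$
For the second bound, either $u_v=\log^2n$, or $d_v=\tau u_v^{4/3}$ and $\ln(1+2/u_v)\le6\min\{u_v^{-1},u_v^{-1/3}\}$.

Apply Lemma 14 with $\rho=(\ln n)/(30\kappa)$. Each piece has at most $\kappa\rho^2\tau^{3/2}=O(n^{3/5}\log^2n)$ vertices. So we can compute all the tables by trying all partitions, in total time $2^{O(n^{3/5}\log^3n)}$.

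Now apply Lemma 2 once, with $B=\bigcup_jS_j$ and $(U_0,S_0)=(V,\emptyset)$. The resulting table is nonempty exactly when a stable partition exists. We bound the terms of $\Lambda$ using
$$c(B)\le\sum_jc(S_j)=O\!\left(\frac{n}{\tau\log^2n}\right).$$

- By (2), $\sum_{v\in B}d_v\ln(1+2/u_v)=O(n/\log^2n)$.
- By (2), $Q(S_j)\le e^{3\kappa\rho}=n^{1/10}$. As $r=O(n^{4/5})$, these numbers sum to $O(n^{9/10})$.
- We have $|B|\le\sum_j|S_j|\le\tau^{3/4}\sum_jc(S_j)=O(n^{19/20})$. So the remaining terms are $O(n^{19/20}\log n)$.

Hence $\Lambda=O(n/\log^2n)$. $\square$

### 5.2 A Matching Lower Bound

**Theorem 16.** *Under the ETH, Nash Stability with unit weights on planar graphs cannot be decided in time $2^{o(n/\log^2n)}$.*

We draw the nodes of a balance system in the plane and join them by noncrossing edges. An item is either private to a node, or lies on an edge and is used only by the two ends of that edge. Each palette consists of private items of one node. The skeleton is then planar. Every node will have a bounded number of equations.

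A node can impose the following conditions on colors by small equations.

- It imposes $x=y$ by $\langle x\rangle=\langle y\rangle$.
- It imposes $z\in\{y_1,\dots,y_m\}$, for $m\le3$, by $\langle z\rangle+\langle Z\rangle=\sum_i\langle y_i\rangle$, where $Z$ is a set of $m-1$ new private items.
- It imposes $x\ne y$ by making private copies of $x$ and $y$ into a palette.

A *bit* is a triple $(x,x^0,x^1)$ of items on which we impose $x^0\ne x^1$ and $x\in\{x^0,x^1\}$. Its value is the $b$ with $x=x^b$. A *wire* is an edge carrying a bit.

To forbid the values $b_1,\dots,b_m$ on $m\le3$ bits $x_1,\dots,x_m$, a node uses a new item $z$. It imposes $z\in\{x_1^{b_1},\dots,x_m^{b_m}\}$ and $z\ne x_i$ for all $i$. The forbidden values leave no color for $z$. If the bits use disjoint pairs of colors, all other values leave one. So a node can impose any Boolean constraint on at most three bits. In particular, a node with four wires can act as a crossover.

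A *router* for a permutation is a drawing in a rectangle, with input wires on the left and output wires on the right. It must satisfy two conditions.

- In every solution, each output has the value of the input that the permutation assigns to it.
- All input values extend to a solution in which different wires use disjoint pairs of colors.

Routers can be stacked and composed, after renaming colors. Using crossovers, any permutation of $m$ wires has a router of size $O(m^2)$. Moving many wires together is much cheaper.

**Lemma 17.** *Let $K\ge2$ be a power of two. Split $K\omega$ wires into $K$ words of $\omega$ consecutive wires. Every permutation that moves words as wholes has a router of size $O(K(\omega+\log K)^2\log K)$.*

*Proof.* Let $h=\log(2K)$ and $q=1+h+\omega$. Give the $2K$ pairs (word, $b$), with $b\in\{0,1\}$, distinct labels in $\{0,1\}^h$. A *bus* is a sequence of $q$ parallel edges, called channels $0,\dots,q-1$.

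*Ports.* Each input word enters a *port*, which is a vertical path of $q$ nodes. Equal copies of two items $p^0,p^1$ are passed along this path. The nodes emit the following items on a bus to their right.

- Channel $0$ carries copies of both $p^0$ and $p^1$.
- For $1\le i\le h$, channel $i$ carries a copy of $p^b$ for each $b$ whose label has a $1$ in position $i$.
- For $1\le i\le\omega$, channel $h+i$ carries one item $y$. The triple $(y,p^0,p^1)$ is a bit, constrained to have the value of the $i$-th wire of the word.

Each output word has a mirror image of this port, with the labels of the input word it is to receive.

*Merging.* We merge the input buses along a complete binary tree. To merge two neighboring buses, interleave their channels using $\binom q2$ crossings. Then join the two copies of each channel at a node with the equation $\langle A\rangle+\langle A'\rangle=\langle A''\rangle$.

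Each crossing involves two channels $i<j$, and we replace it by a node. Its copy equation equates the sets on the two sides of channel $i$. Its main equation does the same for channel $j$.

The output buses are merged symmetrically, and the two root buses are identified. Corresponding channels have equally many items. On channel $0$ of the root bus we insert one more node, with a private palette $P$ of $2K$ items. Its copy equation equates $\langle P\rangle$ with the set on its left, and its main equation equates $\langle P\rangle$ with the set on its right.

*Correctness.* Consider a solution, and follow channel $0$ outward from $P$. Its sets remain rainbow. At a crossing this follows from Lemma 8, since channel $0$ always has the copy equation. At a merging node it holds because a rainbow set is split in two. So the $2K$ items $p^b$ of the input ports have exactly the colors of $P$, and so do those of the output ports.

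Now follow all channels inward from the ports. On any channel, each port emits a rainbow set, and different ports on the same side use different colors. By induction and Lemma 8, every set on a channel has exactly the colors emitted on that channel by the ports behind it, and is therefore rainbow. So on each channel the input ports and the output ports emit the same set of colors.

Channels $1,\dots,h$ now show that an input item $p^b$ and an output item $p^{b'}$ of the same color have the same label. Thus corresponding ports have the same ordered pair of colors. Channel $h+i$ then shows that their $i$-th bits agree.

Conversely, for any input values, give each word two new colors and color each channel with the colors emitted behind it. This satisfies all constraints.

*Size.* Merging two buses that serve $s$ ports each takes $O(q^2)$ nodes of norm $O(s)$. So each of the $\log K$ levels has size $O(Kq^2)$. The ports have total size $O(Kq)$. $\square$

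**Lemma 18.** *Every permutation of $N=2^\nu$ wires has a router of size $O(N\log^2N)$, which can be constructed in polynomial time.*

*Proof.* For bounded $\nu$ use crossovers. Otherwise, view the wires as a $2^{\lfloor\nu/2\rfloor}\times2^{\lceil\nu/2\rceil}$ array, listed row by row.

We first transpose such an array with size $O(N\nu^2)$. Let $\omega$ be the power of two with $\nu\le\omega<2\nu$. Cut the array into $\omega\times\omega$ tiles, and regard the rows of the tiles as words. By Lemma 17, make the words of each tile consecutive. Transpose each tile with $O(\omega^4)$ crossovers, so that the words become the columns of the tiles. By Lemma 17 again, arrange these words in the order of the transposed array. The three steps have size $O((N/\omega)\nu^3+N\omega^2)=O(N\nu^2)$.

Every permutation of an array is a composition of three permutations, acting within rows, within columns, and within rows [5]. To see this, join the source row of each entry to its target row. This gives a regular bipartite multigraph, and a proper edge coloring with one color per column assigns each entry its intermediate column.

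We route the rows recursively, transpose, route the columns recursively, transpose back, and route the rows again. The size $g(\nu)$ per wire satisfies
$$g(\nu)\le2g(\lceil\nu/2\rceil)+g(\lfloor\nu/2\rfloor)+O(\nu^2).$$
There are three recursive terms, and halving $\nu$ divides $\nu^2$ by four. So $g(\nu)=O(\nu^2)$. $\square$

*Proof of Theorem 16.* Take a sparse formula with $N$ variables. On the left, place a node for each variable. It has one wire for each occurrence and forces these wires to have equal values. On the right, place a node for each clause. It has one wire for each literal and forbids the falsifying values.

Add dummy wires, ending in unconstrained nodes, until the number of wires is a power of two. Connect the two sides by Lemma 18. The resulting system has a planar skeleton and size $O(N\log^2N)$. It has a solution if and only if the formula is satisfiable.

Lemma 7 gives a planar game with unit weights and $n=O(N\log^2N)$ vertices. An algorithm running in time $2^{o(n/\log^2n)}$ would decide the formula in time $2^{o(N)}$. $\square$

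## 6 Conclusions and Open Problems

Under the ETH, the dependence of Nash Stability and Connected Nash Stability on treewidth and degree is now known up to a constant factor in the exponent, both for unit weights and for arbitrary weights. Our lower bounds need the degree to exceed a large constant, which we did not try to optimize. For the connected problem they also need $t\ge21$.

Theorems 3 and 4 give bounds for every intermediate value of $W$, but we have not determined the optimal dependence on all three of $t$, $\Delta$ and $W$. Our planar algorithm uses planarity only through sparsity and the separator theorem with costs, so it is natural to ask whether $2^{\Theta(n/\log^2n)}$ is also the answer for every larger proper minor-closed class.

Finally, our gadgets rely on agents who may join a coalition against the wishes of its members. It would be interesting to know whether the same exponents govern individual stability, where such moves can be vetoed.
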